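# THE PRICE OF COVERAGE ACCURACY IN CONFIDENCE INTERVALS FOR A MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent and identically distributed, with unknown variance $\sigma^2>0$ and a finite moment of order $p>2$. We find the least asymptotic expected length of location-equivariant, possibly randomized, confidence intervals for the mean whose coverage is $\gamma+O(\eta_n)$ at every such law. If $\eta_n=n^{-r}$, the least length is $\ell_m\sigma n^{-1/2}$, where $m=\lceil r/(p-2)\rceil$. The constants $\ell_1<\ell_2<\cdots$ solve a Gaussian extremal problem, $\ell_1$ is the normal-theory constant, and $\ell_m\sim4\gamma m^{1/2}$. Thus every polynomial order of accuracy is available at root-$n$ length, even when the third moment is infinite, and the length rises in jumps. If $\eta_n=e^{-\kappa_n}$, where $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$, the least length is $4\gamma\sigma[\kappa_n/\{(p-2)n\log(n/\kappa_n)\}]^{1/2}$. These lengths are infima. Randomized intervals come within any factor $1+\varepsilon$ of them, without smoothness conditions on the law, and no equivariant method improves on them except on a meagre set of densities.

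*AMS 2020 subject classifications.* Primary 62G15, 62G20; secondary 60F05, 62G09.

*Key words and phrases.* Bootstrap, confidence interval, coverage error, expected length, heavy tails, rate of convergence.

## 1. Introduction.

Much of bootstrap theory aims to bring the coverage of a confidence interval close to its nominal level. Given enough moments and Cramér's condition, Studentizing and iterating reduce the error to any prescribed power of $n^{-1}$ [Hall (1986), Beran (1987), Hall and Martin (1988)]. Hall (1988) showed how heavily bootstrap refinements depend on moments. When the variance is finite and the tail is regularly varying with exponent less than 3, the bootstrap estimates the distribution of a standardized mean no better than the normal law does. That result does not say what other methods of inference could achieve. In this paper we determine, for every moment order $p>2$, how much length a two-sided interval needs in order to have a given coverage accuracy.

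Let $X,X_1,X_2,\dots$ be independent with law $F$, mean $\mu$ and variance $0<\sigma^2<\infty$, and put $W=(X-\mu)/\sigma$. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. In Hall's analysis the error of the normal approximation is measured by

$$\delta_n=E\{W^2I(|W|>n^{1/2})\}+n^{-1/2}|E\{W^3I(|W|\le n^{1/2})\}|+n^{-1}E\{W^4I(|W|\le n^{1/2})\}.\tag{1.1}$$

Fix a level $0<\gamma<1$. A *method* is a sequence of measurable random intervals $I_n=I_n(X_1,\dots,X_n,U)$, possibly empty, where $U$ is an independent uniform variable on $(0,1)$. We always require location equivariance: adding a constant to the data translates $I_n$ by that constant. The usual normal-theory and bootstrap intervals have this property. Write $|I_n|$ for length. The *coverage error* is $|P(\mu\in I_n)-\gamma|$, so that overcoverage counts as error, as it does in bootstrap theory. Our theorems concern a fixed $F$, with $n\to\infty$.

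The question is this. If the coverage error is to be $O(\eta_n)$ whenever $E|X|^p<\infty$, how short can $I_n$ be? For $\eta_n=n^{-r}$ the answer is a step function of $r$:

$$\inf_{\text{methods}}\ \sup_F\ \limsup_{n\to\infty}\frac{n^{1/2}E|I_n|}{\sigma}=\ell_{\lceil r/(p-2)\rceil},\tag{1.2}$$

where the infimum is over methods of the required accuracy and $\ell_1<\ell_2<\cdots$ are defined at (2.1). Accuracy up to $n^{-(p-2)}$ costs arbitrarily little beyond the normal-theory length. At the 95% level, any higher power costs at least 39% more. However, each power costs only a constant factor, no matter how close $p$ is to 2. We also find the least length, with its exact constant, for all accuracies that are faster than polynomial and slower than exponential. Under finite variance alone, we show that any power of $\delta_n$ is attainable at root-$n$ length.

Earlier work on higher-order accuracy with few moments treats particular procedures or particular tails. Bloznelis and Putter (2003) proved second-order correctness of the Studentized bootstrap for nonlattice laws with three moments. Hall and Wang (2004) found the leading term for Student's statistic. Das (2026) obtained coverage errors down to $n^{-2}$ for single and double bootstraps, and showed that the moment conditions are sharp for those procedures. Müller (2020) improved on the $t$-test without a third moment by assuming approximately Pareto tails.

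A different literature asks only that coverage be at least nominal [e.g., Romano and Wolf (2000), Catoni (2012), Zhu and Duchi (2026)]. On the negative side, Bahadur and Savage (1956) and Hoeffding (1977) showed that nontrivial exact inference about a mean is impossible in large families of laws. Formula (1.2) describes how closely exactness can be approached, and at what cost.

A few words on the proofs. Winsorizing the data creates a small standardized bias $b$, which the sample cannot reveal. We do not estimate $b$. Instead we choose an operating characteristic $\pi(b)=\gamma+O(b^{2m})$ and estimate it by a $U$-statistic, using the classical unbiased estimators of powers of a mean [Halmos (1946)]. The main step shows that this statistic, as a function of the hypothesized mean, is the inclusion probability of a random interval. Turning an unbiased estimator into a random decision is the idea of the Bernoulli factory [Keane and O'Brien (1994)]. The products that generate our statistic also underlie betting intervals [Waudby-Smith and Ramdas (2024)].

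For the lower bound we hide a bias behind rare large observations, following Bahadur and Savage. We then continue the coverage probability analytically, both in the bias and in the size of those observations. Complex analysis was applied to similar tests by Linnik (1968), and category arguments to resampling by Putter and van Zwet (1996). We also use Pratt's (1961) formula for expected length and a form of Hájek's (1970) convolution argument.

Section 2 constructs the intervals, Section 3 states their optimality and gives examples, and Section 4 contains the proofs. The intervals serve to establish what is attainable asymptotically. We make no claim for them in small samples.

## 2. Coverage error of arbitrary order.

For an integer $m\ge1$, define

$$\ell_m=\inf\big\{E(B-A):\ P(A<Z+b<B)=\gamma+O(b^{2m})\text{ as }b\to0\big\},\tag{2.1}$$

the infimum being over pairs of real random variables $A\le B$ independent of $Z$. This is the least expected length of an interval, based on one normal observation, whose coverage is insensitive to bias up to order $2m$.

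**THEOREM 2.1.** *The constants $\ell_m$ are finite and strictly increasing, $\ell_1=2\Phi^{-1}\{(1+\gamma)/2\}$, and $\ell_m\sim4\gamma m^{1/2}$ as $m\to\infty$. Furthermore $\ell_2\ge2(t_2-t_1)$, where $0<t_1<1<t_2$ solve $t_1\phi(t_1)=t_2\phi(t_2)$ and $\Phi(t_2)-\Phi(t_1)=\gamma/2$.*

Given a method and a norming sequence $L_n$, put

$$\Lambda(F)=\limsup_{n\to\infty}\frac{n^{1/2}E|I_n|}{\sigma L_n}.$$

The next theorem assumes only finite variance. In particular, it covers lattice laws.

**THEOREM 2.2.** *For each $\varepsilon>0$ there is an integer $m_0$ with the following property. Let $K\ge1$, let $m=m(n)$ be positive integers, put $\nu=(n/m)^{1/2}$, and suppose that either*

(a) *$m$ is constant and $L_n=\ell_m$; or*

(b) *$m\ge m_0$, $m=o(n)$ and $L_n=4\gamma m^{1/2}$.*

*Then there exist a method and a number $c>0$ such that, for every $F$ with $0<\sigma<\infty$, we have $\Lambda(F)\le1+\varepsilon$ and*

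$$|P(\mu\in I_n)-\gamma|\le(C\tau_n)^{2m}+(Cd_n)^{Km}\tag{2.2}$$

*for a constant $C$ and all large $n$. Here*

$$\tau_n=\nu E\{|W|I(|W|>c\nu)\},\qquad d_n=E\{W^2\min(1,W^2/\nu^2)\}.$$

For constant $m$ we have $\tau_n\le Cd_n$ and $d_n\le m\delta_n$. Taking $K=2$ gives the following.

**COROLLARY 2.1.** *For every $m\ge1$ and $\varepsilon>0$ there is a method which, at every $F$ with $0<\sigma<\infty$, has coverage error $O(\delta_n^{2m})$ and satisfies $\limsup n^{1/2}E|I_n|\le(1+\varepsilon)\ell_m\sigma$.*

We now describe the method. Let $\Psi$ be the class of nonnegative integrable functions on $\mathbb R$ with total variation at most 2. Each $\psi\in\Psi$ vanishes at $\pm\infty$. Its positive and negative variations over $(-\infty,t]$ therefore satisfy $0\le\psi^-(t)\le\psi^+(t)\le1$ and $\psi=\psi^+-\psi^-$. Since $\psi^\pm$ are nondecreasing, the set

$$J(\psi)=\{t:\psi^-(t)<U\le\psi^+(t)\}\tag{2.3}$$

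is an interval. It satisfies $P\{t\in J(\psi)\}=\psi(t)$ and $E|J(\psi)|=\int\psi$. Conversely, $t\mapsto P(A<t<B)$ belongs to $\Psi$ whenever $E(B-A)<\infty$.

Let $e_j$ be the $j$th elementary symmetric polynomial in $N$ variables, with $e_0=1$. For an entire function $\pi$ and $x\in\mathbb R^N$, put

$$a_x(t)=\sum_{j=0}^N\pi^{(j)}(0)\,e_j(x_1+t/N,\dots,x_N+t/N).\tag{2.4}$$

**LEMMA 2.1.** *For a suitable $m_0$, and in either case of Theorem 2.2, there exist constants $C$, $q>1$ and $0<\zeta\le\min\{1,(q-1)/4\}$, not depending on $n$, and entire functions $\pi=\pi_m$, real on $\mathbb R$, with the following properties.*

(i) *$\pi(0)=\gamma$, $\pi^{(j)}(0)=0$ for $1\le j<2m$, and $|\pi^{(j)}(0)|\le Cq^{-j/2}(j!)^{1/2}$ for all $j$.*

(ii) *If $N/m$ is sufficiently large, then for all $x$ satisfying*

$$\sum x_i=0,\qquad\Big|\sum x_i^2-1\Big|\le\zeta,\qquad\max|x_i|\le\tfrac12\zeta^{1/2},\tag{2.5}$$

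*the function $\tilde a_x(t)=a_x(t)I(t^2\le\zeta N)$ belongs to $\Psi$, and $\int\tilde a_x\le(1+\varepsilon)L_n$.*

Put $u=\{\zeta/(32K)\}^{1/2}$. For large $n$ the interval is formed in three steps.

1. Set aside $\lceil m\nu\rceil$ blocks of $\lceil\nu^{1/2}\rceil$ observations each. Let $\hat\mu$ and $\hat\sigma^2$ be the lower medians of the block means and block sample variances. This is the usual median-of-means device, and it uses $o(n)$ observations.

2. Winsorize the remaining $N$ observations at $\hat\mu\pm u\hat\sigma(N/m)^{1/2}$. Call the results $Y_1,\dots,Y_N$, and put
$$x_i=\frac{Y_i-\bar Y}{\hat\sigma N^{1/2}},\qquad t(\theta)=\frac{N^{1/2}(\bar Y-\theta)}{\hat\sigma}.$$

3. If $\hat\sigma>0$ and $|\sum x_i^2-1|\le\zeta$, then (2.5) holds, and we take $I_n=\{\theta:t(\theta)\in J(\tilde a_x)\}$. Otherwise $I_n$ is empty.

The method is equivariant under changes of location and scale.

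## 3. Shortest intervals of given accuracy.

Let $\mathscr D_p$ be the set of probability densities with zero mean and finite $p$th absolute moment. It is a complete metric space under the norm $\|f\|=\int(1+|x|^p)|f(x)|\,dx$. A subset is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre set is dense.

**THEOREM 3.1.** *Let $p>2$, and suppose that either*

(A) *$\eta_n=n^{-r}$ with $r>0$, and $L_n=\ell_m$ with $m=\lceil r/(p-2)\rceil$; or*

(B) *$\eta_n=e^{-\kappa_n}$ with $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$, and*

$$L_n=4\gamma m_n^{1/2},\qquad m_n=\frac{\kappa_n}{(p-2)\log(n/\kappa_n)}.$$

*Then the following hold.*

(i) *For every $\varepsilon>0$ there is a method which has coverage error $O(\eta_n)$ and satisfies $\Lambda(F)\le1+\varepsilon$ at every nondegenerate $F$ with $E|X|^p<\infty$.*

(ii) *For any method, the set of $f\in\mathscr D_p$ at which the coverage error is $O(\eta_n)$ and $\Lambda(f)<1$ is meagre.*

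Case (A) implies (1.2). Part (ii) does not assume that the error bound is uniform in $f$. It also concerns absolutely continuous laws, so imposing Cramér's condition would not shorten the intervals.

**EXAMPLE 3.1.** Suppose $P(|X|>x)=x^{-\alpha}S(x)$, where $2<\alpha<3$ and $S$ is slowly varying. Then $\delta_n$ has exact order $n^{1-\alpha/2}S(n^{1/2})$, and this is a case where Hall (1988) found the bootstrap and normal approximations to be equivalent. If $\alpha=5/2$ and $S$ is eventually constant, both approximations are in error by order $n^{-1/4}$. Corollary 2.1 gives coverage errors $O(n^{-1/2})$, $O(n^{-1})$ and $O(n^{-2})$, with length constants arbitrarily close to $\ell_1$, $\ell_2$ and $\ell_4$, respectively. The methods use no information about the tail.

**EXAMPLE 3.2.** Take $\gamma=0.95$, so that $\ell_1\approx3.92$. In Theorem 2.1, $t_1\approx0.056$ and $t_2\approx2.796$, whence $\ell_2>5.47$. Under three moments, coverage error $O(n^{-1})$ is compatible with a length constant arbitrarily close to $\ell_1$. If error $O(n^{-1.01})$ is required at all such laws, the constant exceeds 5.47 outside a meagre set. Once that price has been paid, error $O(n^{-2})$ costs nothing further.

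**EXAMPLE 3.3.** There is a crude way to obtain coverage error $e^{-\kappa_n}$. Take an interval that misses $\mu$ with probability at most $e^{-\kappa_n}$, and discard it with probability $1-\gamma$. Even with the Gaussian half-width $\sigma(2\kappa_n/n)^{1/2}$, this has expected length $2\gamma\sigma(2\kappa_n/n)^{1/2}$. In case (B), that is too long by the unbounded factor $\{\frac12(p-2)\log(n/\kappa_n)\}^{1/2}$. For instance, when $\eta_n=\exp(-n^\beta)$ with $0<\beta<1$, the least length is asymptotic to

$$4\gamma\sigma\{(p-2)(1-\beta)\,n^{1-\beta}\log n\}^{-1/2}.$$

## 4. Proofs.

Throughout, $C$ denotes a finite positive constant which does not depend on $n$ and may change from line to line. We prove Lemma 2.1, Theorem 2.2, Theorem 3.1 and Theorem 2.1, in that order.

We first restate (2.1). Put $M(\psi)=(\int t^j\psi(t)\phi(t)\,dt)_{0\le j<2m}$, and let $M(\gamma)$ be its value at the constant function $\gamma$. The $j$th derivative of $E\psi(Z+b)$ at $b=0$ is $E\{\psi(Z)H_j(Z)\}$, where $H_j$ is the $j$th Hermite polynomial. Hence by (2.3),

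$$\ell_m=\inf\Big\{\int\psi:\ \psi\in\Psi,\ M(\psi)=M(\gamma)\Big\}.\tag{4.1}$$

Call $\psi$ *strict* if its total variation is less than 2 and $(1+t^2)\psi(t)$ lies between two positive constants. Let $\mathscr V$ be the space of functions $P(t)e^{-t^2}$, where $P$ is a polynomial of degree less than $2m$. Adding a sufficiently small element of $\mathscr V$ preserves strictness. Also, $M$ maps $\mathscr V$ bijectively onto $\mathbb R^{2m}$, because $M(Pe^{-t^2})=0$ implies $\int P^2e^{-t^2}\phi=0$.

**LEMMA 4.1.** *There is a strict function $\psi_1$ with $M(\psi_1)=M(\gamma)$. The point $M(\gamma)$ is interior to $M(\Psi)$. The infimum in (4.1) is finite and positive, and is attained by an even function.*

**PROOF.** The function $w_R(t)=\gamma/(1+t^2/R^2)$, $R\ge1$, has variation $2\gamma<2$ and is at least $\gamma/(1+t^2)$. As $R\to\infty$, $M(w_R)\to M(\gamma)$. For large $R$ we may therefore take $\psi_1=w_R+v$ with a small $v\in\mathscr V$. Further small perturbations from $\mathscr V$ prove the second assertion.

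A minimizer exists by Helly's selection theorem, Fatou's lemma and dominated convergence. It is nonzero since $\gamma>0$, and averaging it with its reflection makes it even. □

**PROOF OF LEMMA 2.1.** Assume (2.5), $N\ge4$ and $t^2\le\zeta N$, and put $y_i=x_i+t/N$. Then $\sum y_i=t$, $|\sum y_i^2-1|\le2\zeta$ and $\max y_i^2\le\zeta$. Define $\alpha_l$ and $\beta_l$ by

$$\sum_{l\ge0}\alpha_lz^l=e^{-tz}\prod_i(1+y_iz),\qquad\sum_{l\ge0}\beta_lz^l=e^{-tz}N^{-1}\sum_j\prod_{i\ne j}(1+y_iz).$$

If $D$ denotes differentiation, then $a_x(t)$ and $a_x'(t)$ are the values at 0 of $\prod_i(1+y_iD)\pi$ and $N^{-1}\sum_j\prod_{i\ne j}(1+y_iD)\pi'$, respectively. Expanding each of the finitely many derivatives $\pi^{(j)}(0)$ in a Taylor series about $t$, we obtain

$$a_x(t)=\sum_{l\ge0}\alpha_l\pi^{(l)}(t),\qquad a_x'(t)=\sum_{l\ge0}\beta_l\pi^{(l+1)}(t).\tag{4.2}$$

For complex $w$ we have $|(1+w)e^{-w}|\le e^{|w|^2/2}$, and also $|y_jz|\le\frac12+\frac12\zeta|z|^2$. Both generating functions are therefore bounded by $2\exp\{(1+3\zeta)|z|^2/2\}$. By Cauchy's estimate,

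$$\alpha_0=\beta_0=1,\qquad|\alpha_l|,\,|\beta_l|\le2\{e(1+3\zeta)/l\}^{l/2}\quad(l\ge1).\tag{4.3}$$

By Stirling's formula,

$$\sum_{l\ge1}\{e(1+3\zeta)/l\}^{l/2}q^{-l/2}\{(l+1)!\}^{1/2}<\infty\quad\text{for }\zeta\le(q-1)/4.\tag{4.4}$$

Finally, taking logarithms shows that as $\zeta\to0$ both generating functions converge to $e^{-z^2/2}$ on compact sets, uniformly in $N$, $x$ and $t$. So for each $l$, $\alpha_l$ and $\beta_l$ converge uniformly to the coefficient of $z^l$ in $e^{-z^2/2}$.

*Case (a).* Let $\psi_*$ attain (4.1). Choose $0<\varepsilon'<1$ so that $(1-\varepsilon')\psi_*+\varepsilon'\psi_1$ has integral less than $(1+\varepsilon)\ell_m$. For $R>0$, $q>1$ and $v\in\mathscr V$, put

$$\psi_0=(1-\varepsilon')\psi_*I_{[-R,R]}+\varepsilon'\psi_1+v,\qquad\pi(t)=E\psi_0(t+q^{1/2}Z).$$

The conditions $\pi(0)=\gamma$ and $\pi^{(j)}(0)=0$, $1\le j<2m$, form a linear system for $v$. As $R\to\infty$ and $q\downarrow1$, its matrix tends to an invertible matrix and its right-hand side tends to zero. Hence its solution tends to zero. Truncating $\psi_*$ does not increase its variation. We may therefore fix $R$ and $q$ so that $\psi_0$ is strict and $\int\psi_0<(1+\varepsilon)\ell_m$. The function

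$$\psi(t)=E\psi_0\{t+(q-1)^{1/2}Z\}$$

has the same two properties.

Since $\pi^{(l)}(t)=q^{-l/2}E\{\psi_0(t+q^{1/2}Z)H_l(Z)\}$ and $EH_l(Z)^2=l!$, the Cauchy–Schwarz inequality gives

$$|\pi^{(l)}(t)|\le Cq^{-l/2}(l!)^{1/2}(1+t^2)^{-1}.\tag{4.5}$$

This proves (i).

The convolution of $\psi_0$ with the normal density of variance $s$ is analytic in $\operatorname{Re}s>0$ and satisfies the heat equation. Expand it about $s=q$ and evaluate at $s=q-1$. This gives

$$\psi=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,\pi^{(2j)},$$

and the same argument applies to $\psi'$ and $\pi'$. From (4.2)–(4.5) and dominated convergence,

$$|a_x(t)-\psi(t)|+|a_x'(t)-\psi'(t)|\le o(1)(1+t^2)^{-1}\qquad(\zeta\to0),$$

uniformly in $N$, $x$ and $t^2\le\zeta N$. Fix $\zeta$ small enough. Since $\psi$ is strict, on this range $a_x$ is positive, has integral at most $(1+\varepsilon)\ell_m$, and has variation bounded by a constant less than 2. The two jumps of $\tilde a_x$ are $O(N^{-1})$, and (ii) follows.

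*Case (b).* Choose $q'>1$ and a random variable $V$ with $EV\le2^{1/2}(1+\varepsilon/2)$, whose density $g$ is infinitely differentiable, vanishes below $(2q')^{1/2}$, and equals a positive multiple of $v^{-3}$ for large $v$. Fix $1<q<q'$ and $\zeta=\min\{1,(q-1)/4\}$. Let $T$ be independent of $V$, with the chi density $c_mt^{2m-1}e^{-t^2/2}$, $t>0$. For real $t$, define

$$\pi(t)=\gamma P(VT>|t|).$$

Then $\pi(0)=\gamma$, $\int|\pi'|=2\gamma$, and $\int\pi=2\gamma\,EV\,ET\le(1+\varepsilon/2)4\gamma m^{1/2}$.

The density of $VT$ is $k(t)=E\{T^{-1}g(t/T)\}$. The moments of $T/m^{1/2}$ of orders $-1$ and 2 are bounded in $m$, and $P(T\ge m^{1/2})$ is bounded below. So, with $C$ not depending on $m$,

$$k(|t|)\le Cm^{-1/2}(1+|t|/m^{1/2})^{-3},\qquad C^{-1}\le(1+|t|/m^{1/2})^2\,\pi(t)\le C.\tag{4.6}$$

The formula

$$\pi'(z)=-\gamma c_mE\{V^{-2m}z^{2m-1}e^{-z^2/(2V^2)}\}$$

extends $\pi$ to an entire function, and shows that $\pi^{(j)}(0)=0$ for $1\le j<2m$. Because $-\operatorname{Re}(z^2)=-|z|^2+2(\operatorname{Im}z)^2$ and $V^2\ge2q'$, it also gives

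$$|\pi'(z)|\le k(|z|)\exp\{(\operatorname{Im}z)^2/(2q')\}.$$

To bound the $l$th derivative of $\pi'$, apply Cauchy's estimate on the circle of radius $(q'l)^{1/2}$ about $t$. Powers of $l$ are absorbed on replacing $q'$ by $q$, and we get

$$|\pi^{(l)}(t)|\le Cq^{-l/2}(l!)^{1/2}m^{-1/2}(1+|t|/m^{1/2})^{-3}\qquad(l\ge1).\tag{4.7}$$

This proves (i). By (4.2)–(4.4), (4.6) and (4.7),

$$|a_x(t)-\pi(t)|\le Cm^{-1/2}\pi(t).$$

So for large $m$, $\tilde a_x$ is nonnegative and has integral at most $(1+\varepsilon)L_n$.

It remains to bound the variation. For each fixed $l\ge1$ and large $m$,

$$\int|\pi^{(l+1)}|=2\gamma\int_0^\infty|k^{(l)}|\le2\gamma E(T^{-l})\int|g^{(l)}|,$$

which tends to zero as $m\to\infty$. By (4.2), (4.3) and dominated convergence, with the majorant supplied by (4.4) and (4.7),

$$\int_{t^2\le\zeta N}|a_x'(t)|\,dt\le2\gamma+o(1)\qquad(m\to\infty),$$

uniformly in $N$ and $x$. Choose $m_0$ so large that this is also at most $1+\gamma$. By (4.6) the two jumps of $\tilde a_x$ are $O(m/N)$, and (ii) follows. □

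**PROOF OF THEOREM 2.2.** Observe that $\nu\to\infty$, $N\sim n$, $\tau_n\to0$ and $d_n\to0$. Also $d_n\ge\nu^{-2}E\{W^2\min(1,W^2)\}$, so that

$$e^{-m\nu}\le d_n^{2Km}\quad\text{for large }n.\tag{4.8}$$

Let $\mathscr E$ be the event that $|\hat\mu-\mu|\le\sigma$ and $|\sigma^2/\hat\sigma^2-1|\le\zeta/8$. The mean and variance of a single block violate these inequalities with probability $p_n\to0$. If $\mathscr E$ fails, at least half the blocks violate them. Hence for large $n$,

$$P(\mathscr E^c)\le(4p_n)^{\lceil m\nu\rceil/2}\le e^{-m\nu}.$$

The same argument shows that $\hat\sigma\to\sigma$ in probability. Since $\hat\sigma^2$ is at most twice the average block variance, $E\hat\sigma^2\le2\sigma^2$, and so $E\hat\sigma\to\sigma$. Lemma 2.1(ii) gives $E|I_n|\le(1+\varepsilon)L_nN^{-1/2}E\hat\sigma$. Therefore $\Lambda(F)\le1+\varepsilon$.

From now on we condition on the blocks and assume $\mathscr E$. All bounds are uniform on $\mathscr E$. Put $c=u/2$ and

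$$y_i=\frac{Y_i-\mu}{\hat\sigma N^{1/2}}=x_i+\frac{t(\mu)}N,\qquad b=NEy_1.$$

The $y_i$ are independent and identically distributed. For large $n$ the Winsorizing window contains $[\mu-c\sigma\nu,\mu+c\sigma\nu]$. Writing $W_i$ for the standardized observation from which $Y_i$ was formed, we deduce that

$$|y_i|\le2\min(N^{-1/2}|W_i|,\ um^{-1/2}),\qquad|b|\le2m^{1/2}\tau_n,\qquad|NEy_1^2-1|\le\zeta/4.\tag{4.9}$$

Let $a=a_x\{t(\mu)\}=\sum_j\pi^{(j)}(0)e_j(y)$. The conditional coverage probability is $E(aI_{\mathscr G})$, where $\mathscr G$ is the event that $|\sum x_i^2-1|\le\zeta$ and $t(\mu)^2\le\zeta N$. We estimate $Ea$, $Ea^2$ and $P(\mathscr G^c)$ in turn.

First, $Ee_j(y)=\binom Nj(b/N)^j$ exactly. Lemma 2.1(i), (4.9) and the inequality $j!\ge(j/e)^j$ give

$$|Ea-\gamma|\le C\sum_{j\ge2m}\frac{|b|^j}{(j!)^{1/2}}\le C\sum_{j\ge2m}(2e\tau_n^2)^{j/2}\le(C\tau_n)^{2m}.\tag{4.10}$$

Second, for complex $z$,

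$$E\Big|\prod_i(1+zy_i)\Big|^2\le\exp\{2|bz|+(1+\zeta)|z|^2\}\le\exp\{b^2/\zeta+(1+2\zeta)|z|^2\}.$$

Parseval's identity on the circle $|z|^2=j/(1+2\zeta)$ yields $Ee_j(y)^2\le e^{b^2/\zeta}\{e(1+2\zeta)/j\}^j$ for $j\ge1$. By Minkowski's inequality, Lemma 2.1(i) and (4.4),

$$(Ea^2)^{1/2}\le Ce^{b^2/(2\zeta)}\le C^m.\tag{4.11}$$

Third, $t(\mu)=\sum y_i$ and $\sum x_i^2=\sum y_i^2-t(\mu)^2/N$. By (4.9), for large $n$ the event $\mathscr G$ holds unless

$$\Big|\sum(y_i^2-Ey_i^2)\Big|>\zeta/4\qquad\text{or}\qquad\Big|\sum(y_i-Ey_i)\Big|>\tfrac12(\zeta N)^{1/2}.$$

We use the following consequence of Bennett's (1962) inequality. If independent centred variables are bounded in modulus by $h$ and their variances sum to at most $v$, then their sum exceeds $\lambda$ in modulus with probability at most $2\{ev/(h\lambda)\}^{\lambda/h}$.

For the first sum take $h=4u^2/m$ and $\lambda=\zeta/4$, so that $\lambda/h=2Km$. By (4.9) we may take $v=NEy_1^4\le Cd_n/m$. The probability is thus at most $(Cd_n)^{2Km}$. For the second sum take $h=4um^{-1/2}$ and $v=2$. The probability is at most $2(C/\nu)^{m\nu/C}$, which is less than $e^{-m\nu}$ for large $n$. So by (4.8),

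$$P(\mathscr G^c)\le(Cd_n)^{2Km}.\tag{4.12}$$

Finally,

$$|E(aI_{\mathscr G})-\gamma|\le|Ea-\gamma|+\{Ea^2\,P(\mathscr G^c)\}^{1/2}.$$

Combining (4.10)–(4.12) with the bound on $P(\mathscr E^c)$ and (4.8) proves (2.2). □

The lower bound needs an interpolation inequality.

**LEMMA 4.2.** *Let $\Gamma$ be entire, with $|\Gamma|\le Q$ on the unit disc and $|\Gamma|\le\eta$ on $[0,\rho]$, where $0<\rho\le\frac12$. For an integer $j\ge1$, put $\eta'=\eta(4e/\rho)^{j-1}$. Then*

$$|\Gamma(z)|\le\eta'+(Q+\eta')\Big(\frac{|z|+\rho}{1-\rho}\Big)^j\qquad(|z|\le1).$$

**PROOF.** Put $d=j-1$. Let $P$ be the polynomial of degree at most $d$ which interpolates $\Gamma$ at $z_i=i\rho/d$, $0\le i\le d$ (at $z_0=0$ if $d=0$). On the unit disc, Lagrange's formula gives

$$|P|\le\eta\,(2d/\rho)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}\le\eta'.$$

Now apply the maximum principle to $(\Gamma-P)/\prod_i(z-z_i)$. □

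**PROOF OF THEOREM 3.1.** Write $\omega=\nu^{2-p}=(m/n)^{(p-2)/2}$. In case (B) we have $m_n\to\infty$, $m_n=o(n)$ and $\log(n/m_n)\sim\log(n/\kappa_n)$. Hence, for constant $\lambda>0$,

$$2m\log(1/\omega)\sim\lambda\kappa_n\quad\text{if }m\sim\lambda m_n.\tag{4.13}$$

*Part (i).* If $E|W|^p<\infty$, then $\tau_n\le C\omega$ and $d_n\le C\nu^{2-\min(p,4)}$. With $K=\max(2,p-2)$, the right-hand side of (2.2) is at most $(C\omega)^{2m}$. In case (A) this is $O(n^{-r})$. In case (B) take $m=\lceil(1+\varepsilon)m_n\rceil$. By (4.13) the bound is then $o(\eta_n)$, while $\Lambda(F)\le(1+\varepsilon)^{3/2}$. Since $\varepsilon$ is arbitrary, (i) follows.

*Part (ii).* In case (B) we now take $m=\lceil m_n\rceil$. The argument has four steps.

*Step 1: reduction to a neighbourhood.* For an integer $k$ and a rational number $0<\lambda<1$, let $\mathscr A$ be the set of $f\in\mathscr D_p$ such that, for all $n\ge k$,

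$$|P_f(\mu_f\in I_n)-\gamma|\le k\eta_n,\qquad n^{1/2}E_f|I_n|\le\lambda\sigma_fL_n.\tag{4.14}$$

On $\mathscr D_p$ we have $\mu_f=0$, the probability and $\sigma_f$ are continuous in $f$, and $E_f|I_n|$ is lower semicontinuous. So $\mathscr A$ is closed. The set in (ii) is covered by countably many such sets, and it suffices to show that each has empty interior.

Suppose not. Compactly supported densities are dense in $\mathscr D_p$, so some such density $f_0$ is interior to $\mathscr A$. After rescaling the data and the interval, we may assume that $f_0$ has unit variance. Recentring a density at its mean is continuous in the norm $\|\cdot\|$. By equivariance, there is therefore $\varepsilon_0>0$ such that (4.14) holds for every density $f$, of whatever mean, with $\|f-f_0\|\le\varepsilon_0$.

For small real $h$, the function $f_h(x)=(1+hx)f_0(x)$ is a density with mean $h$. Put $h_n=\nu^{-1/2}$ and

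$$\pi_n(b)=\frac1{2h_n}\int_{-h_n}^{h_n}P_{f_{h+b/\sqrt n}}(h\in I_n)\,dh.$$

Fix $R>0$ and integrate over $|b|\le Rm^{1/2}$, changing variable from $b$ to $h'=h+bn^{-1/2}$. Then $|h'|\le h_n+R/\nu\sim h_n$, and $\int P_{f_{h'}}(h\in I_n)\,dh=E_{f_{h'}}|I_n|$. By (4.14),

$$\int_{|b|\le Rm^{1/2}}\pi_n(b)\,db\le\{\lambda+o(1)\}L_n.\tag{4.15}$$

We shall contradict (4.15).

*Step 2: hiding the bias.* For $\operatorname{Re}s>0$, define

$$q_s(x)=x^{-1}\phi\big(\log x-\log\nu+2\log s+\tfrac12\big)\,I(x>0).$$

For real $s$ this is a lognormal density with mean $\nu s^{-2}$. The map $s\mapsto q_s$ is analytic into $L^1$, and $\int|q_s|=\exp\{2(\arg s)^2\}\le e^5$. For complex $b$ put

$$g_{h,b,s}(x)=f_h(x)+bn^{-1/2}\big[xf_0(x)+s^2\nu^{-1}\{q_s(h-x)-f_h(x)\}\big],$$

$$G_n(b,s)=\frac1{2h_n}\int_{-h_n}^{h_n}\int_{\mathbb R^n}P\{h\in I_n(x,U)\}\prod_{i=1}^ng_{h,b,s}(x_i)\,dx\,dh-\gamma.$$

This is a polynomial in $b$ and is analytic in $s$. Define $G_n(b,0)$ by deleting the term in $s^2$ from $g_{h,b,s}$. For real $b$ in the ranges considered, $G_n(b,0)=\pi_n(b)-\gamma$.

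For real $s$, the function in square brackets has zero integral and zero first moment. Let $b=2m^{1/2}z$ with $0\le z\le1$, and let $0<s\le1$. For large $n$, $g_{h,b,s}$ is then a density with mean exactly $h$, and

$$\|g_{h,b,s}-f_0\|\le o(1)+Czs^{2-2p}/\omega.$$

Hence for each $s_1\in(0,1]$ there is $c_1>0$ such that, with $\rho=c_1\omega$ and $n$ large,

$$|G_n(2m^{1/2}z,s)|\le k\eta_n\qquad(0\le z\le\rho,\ s_1\le s\le1).\tag{4.16}$$

We also need bounds at complex arguments. Write

$$f_h+bn^{-1/2}xf_0=f_h\,(1+bn^{-1/2}\xi),\qquad\xi=x/(1+hx).$$

Under $f_h$ the variable $\xi$ is bounded, has mean zero, and has variance $1+o(1)$, uniformly in $|h|\le h_n$. For $\operatorname{Re}w>-1$,

$$|1+w|\le1+\operatorname{Re}w+\frac{(\operatorname{Im}w)^2}{2(1+\operatorname{Re}w)}.$$

So for $|b|\le2m^{1/2}$, this part of $g_{h,b,s}$ has $L^1$ norm at most $1+\{\frac12+o(1)\}(\operatorname{Im}b)^2/n$. The remaining part has $L^1$ norm at most $C_0m|s|^2/n$, where $C_0$ is an absolute constant. Expanding the $n$-fold product gives, for $|b|\le2m^{1/2}$ and $\operatorname{Re}s>0$,

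$$|G_n(b,s)|\le2\exp\big[\{\tfrac12+o(1)\}(\operatorname{Im}b)^2+C_0m|s|^2\big],\tag{4.17}$$

$$|G_n(b,s)-G_n(b,0)|\le\exp(C_0m|s|^2)-1\qquad(b\text{ real}).\tag{4.18}$$

*Step 3: case (A).* Here $m$ is fixed and $r>(m-1)(p-2)$, so $\eta_n/\omega^{2m-2}\to0$. Fix $s\in(0,1]$, and apply Lemma 4.2 to $z\mapsto G_n(2m^{1/2}z,s)$ with $j=2m-1$. By (4.16) and (4.17), $\limsup_n|G_n(b,s)|\le C|b|^{2m-1}$ for $|b|\le1$, where $C$ does not depend on $s$. Letting $s\to0$ and using (4.18), we obtain

$$\limsup_{n\to\infty}|\pi_n(b)-\gamma|\le C|b|^{2m-1}\qquad(-1\le b\le1).\tag{4.19}$$

Next we identify the limit of $\pi_n$. Under $P_{n,b}$, let $H$ be uniform on $[-h_n,h_n]$ and, given $H$, let the data be drawn from $f_{H+b/\sqrt n}$. Then $\pi_n(b)=P_{n,b}(H\in I_n)$. Put $Z_n=n^{1/2}(\bar X-H)$ and $\xi_i=X_i/(1+HX_i)$. Under $P_{n,0}$, $Z_n$ is asymptotically standard normal. Given $H$, the difference $\xi_i-(X_i-H)$ has mean zero and is $O(h_n)$. Therefore

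$$\frac{dP_{n,b}}{dP_{n,0}}=\prod_i(1+bn^{-1/2}\xi_i)=\exp\{bZ_n-b^2/2+o_p(1)\},$$

and these likelihood ratios have bounded second moments.

Write the endpoints of $I_n$ as $\bar X-n^{-1/2}B_n\le\bar X-n^{-1/2}A_n$, with $A_n=B_n=0$ if $I_n$ is empty. Pass to a subsequence along which $(A_n,B_n,Z_n)$ converges in law under $P_{n,0}$ to $(A,B,Z)$, in $[-\infty,\infty]^2\times\mathbb R$.

The laws of the data under $P_{n,b}$ and $P_{n,0}$ differ in total variation by $O(n^{-1/2}/h_n)=o(1)$. Since $(A_n,B_n)$ depends only on the data and $U$, it follows that

$$E\{v(A,B)e^{bZ-b^2/2}\}=Ev(A,B)$$

for all continuous $v$ and all real $b$. By uniqueness of Laplace transforms, $Z$ is independent of $(A,B)$. In particular $P(Z\in\{A,B\})=0$, and so

$$\pi_n(b)\to E\{I(A<Z<B)e^{bZ-b^2/2}\}=P(A<Z+b<B).$$

By (4.15) and Fatou's lemma, the interval $(A,B)$ has expected length at most $\lambda\ell_m$. Its endpoints may thus be taken finite. By (4.19), $P(A<Z+b<B)=\gamma+O(|b|^{2m-1})$. Reflect the interval about the origin with probability $\frac12$. The coverage probability becomes an even analytic function of $b$, and so equals $\gamma+O(b^{2m})$. Now (2.1) gives $\ell_m\le\lambda\ell_m$, a contradiction.

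*Step 4: case (B).* Fix $x_0\in(\lambda,1)$, and put $\vartheta=x_0^2-1-2\log x_0>0$. We shall prove that

$$\pi_n(b)\to\gamma\quad\text{uniformly in }|b|\le2x_0m^{1/2}.\tag{4.20}$$

The integral of $\pi_n$ over this range is then $\{x_0+o(1)\}L_n$, contradicting (4.15).

Let $\Omega=\{w:|w|<1,\ \operatorname{Re}w>0\}$, and let $\varpi$ be the harmonic measure of the slit $[\frac14,\frac12]$ in $\Omega\setminus[\frac14,\frac12]$. It is positive in this domain and vanishes on the imaginary axis. By Hopf's boundary lemma, there is an absolute constant $c_2>0$ such that $\varpi(w)\ge c_2w$ for $0<w\le\frac18$. Choose $s_0\in(0,1]$ and $\varepsilon'>0$ so small that

$$C_0s_0^2\le\tfrac18\vartheta\min(1,c_2),\qquad x_0^2<1-\varepsilon',\qquad2\varepsilon'\log(1/x_0)\le\tfrac14\vartheta.$$

We first continue analytically in $b$. For $s\in[s_0/4,s_0/2]$, let $\Gamma(z)=G_n(2m^{1/2}z,s)e^{mz^2}$. Since $2(\operatorname{Im}z)^2+\operatorname{Re}(z^2)=|z|^2$, (4.17) shows that $|\Gamma|\le\exp[m\{1+\vartheta/8+o(1)\}]$ on the unit disc. By (4.16), $|\Gamma|\le k\eta_ne^m$ on $[0,\rho]$.

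Apply Lemma 4.2 with $j=\lceil2(1-\varepsilon')m\rceil$. By (4.13), $\eta_n=\omega^{2m\{1+o(1)\}}$, so the quantity $\eta'$ in that lemma satisfies $m^{-1}\log\eta'\to-\infty$. For real $z$ with $|z|\le x_0$, we obtain

$$|G_n(2m^{1/2}z,s)|\le\eta'+\exp\big[m\{1-z^2+2(1-\varepsilon')\log(|z|+\rho)+\vartheta/8+o(1)\}\big].$$

For large $n$, the function $1-z^2+2(1-\varepsilon')\log(z+\rho)$ increases on $[0,x_0]$, and its value at $x_0$ is at most $-\frac34\vartheta+o(1)$. Hence for large $n$,

$$|G_n(b,s)|\le e^{-\vartheta m/2}\qquad(b\text{ real},\ |b|\le2x_0m^{1/2},\ s_0/4\le s\le s_0/2).\tag{4.21}$$

We cannot yet use (4.18), because $ms^2$ is large. So we now continue in $s$, towards zero. Fix $b$ as in (4.21), put $Q=C_0ms_0^2$, and define

$$\Gamma_1(w)=\tfrac12G_n(b,s_0w)\exp(Qw^2-2Qw),\qquad w\in\Omega.$$

On $\Omega$ we have $|w|^2+\operatorname{Re}(w^2)=2(\operatorname{Re}w)^2\le2\operatorname{Re}w$. Thus $|\Gamma_1|\le1$ by (4.17). On the slit, $|\Gamma_1|\le e^{-\vartheta m/2}$ by (4.21). The maximum principle for the subharmonic function $\log|\Gamma_1|+\frac12\vartheta m\varpi$ gives

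$$|\Gamma_1(w)|\le\exp\{-\tfrac12\vartheta m\,\varpi(w)\}.$$

Therefore, for $0<w\le\frac18$,

$$|G_n(b,s_0w)|\le2\exp(2Qw-\tfrac12c_2\vartheta mw)\le2\exp(-\tfrac14c_2\vartheta mw).$$

Take $w=m^{-3/4}$ and use (4.18). We find that

$$|\pi_n(b)-\gamma|\le2\exp(-\tfrac14c_2\vartheta m^{1/4})+\exp(C_0m^{-1/2})-1.$$

The right-hand side does not depend on $b$ and tends to zero. This proves (4.20). □

**PROOF OF THEOREM 2.1.** Finiteness was shown in Lemma 4.1.

*The first two constants.* Every $\psi\in\Psi$ satisfies $0\le\psi\le1$. Among such functions with $\int\psi\phi=\gamma$, the Neyman–Pearson lemma shows that the indicator of the central normal interval has least integral. That indicator is even and belongs to $\Psi$, so it attains $\ell_1$.

As $t_1$ decreases from 1 to 0, the solution $t_2>1$ of $t_2\phi(t_2)=t_1\phi(t_1)$ increases from 1 to $\infty$. The pair in the theorem therefore exists. Let $\psi_2=I(t_1<|t|<t_2)$. Then $\int\psi_2\phi=\gamma$ and $\int(t^2-1)\psi_2\phi=0$.

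Let $P$ be the even quadratic with $P\phi=1$ at $t_1$ and $t_2$. Since $1/\phi$ is a strictly convex function of $t^2$, we have $P\phi>1$ exactly when $t_1<|t|<t_2$. Any $\psi$ admissible in (4.1) with $m=2$ therefore satisfies

$$\int(\psi-\psi_2)=\int(\psi-\psi_2)(1-P\phi)\ge0.$$

Thus $\ell_2\ge2(t_2-t_1)$.

*Strict monotonicity.* Clearly $\ell_m\le\ell_{m+1}$. Suppose equality holds, and let $\psi_*$ be an even minimizer for $m+1$. It is then a minimizer for $m$ as well.

The function $v\mapsto\inf\{\int\psi:\psi\in\Psi,\ M(\psi)=v\}$ on $\mathbb R^{2m}$ is convex. By Lemma 4.1 it is finite near $M(\gamma)$, so it has a subgradient there. This means that $\psi_*$ minimizes $\int\psi(1-P\phi)$ over all of $\Psi$, for some polynomial $P$ of degree less than $2m$. By reflection and averaging, we may take $P$ even.

Represent $\psi_*$ by a random interval, as in (2.3). Indicators of bounded intervals belong to $\Psi$, so almost surely this random interval minimizes the integral of $1-P\phi$ among bounded intervals. Whenever it has positive length, its endpoints are thus zeros of $1-P\phi$.

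As a function of $t^2$, $P$ is a polynomial of degree at most $m-1$ and $1/\phi$ is an exponential. By Rolle's theorem, $1-P\phi$ has at most $m$ positive zeros. Hence $\psi_*-\gamma$ is constant on each of at most $m+1$ intervals partitioning $(0,\infty)$, apart from their endpoints, and it equals $-\gamma$ on the last.

There is consequently a nonzero even polynomial $P_1$, of degree at most $2m$, such that $P_1(\psi_*-\gamma)\ge0$ almost everywhere, with strict inequality for large $t$. Then $\int P_1(\psi_*-\gamma)\phi>0$. This contradicts the moment conditions for $m+1$.

*Asymptotics.* Let $\psi$ attain (4.1), and put $\pi(z)=\int\psi(t)\phi(t-z)\,dt$. Then $|\pi(z)|\le\exp\{(\operatorname{Im}z)^2/2\}$. The function $\{\pi(2m^{1/2}z)-\gamma\}e^{mz^2}$ is bounded by $2e^m$ on the unit disc and has a zero of order at least $2m$ at the origin. By Schwarz's lemma,

$$|\pi(2m^{1/2}z)-\gamma|\le2(z^2e^{1-z^2})^m\qquad(-1\le z\le1).$$

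Dominated convergence now gives $\ell_m=\int\pi\ge\{4\gamma-o(1)\}m^{1/2}$.

Conversely, fix $\varepsilon>0$ and a constant $m\ge m_0$. Theorem 2.2(b), with $K=2$, provides a method with $\limsup n^{1/2}E|I_n|/\sigma\le(1+\varepsilon)4\gamma m^{1/2}$ and coverage error $O(n^{-m})$ at every $f\in\mathscr D_3$. Theorem 3.1(ii), with $p=3$ and $r=m$, then shows that $\ell_m\le(1+\varepsilon)4\gamma m^{1/2}$. □
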